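# Optimal equivalence tests for many pre-trends under unknown serial correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equivalence test for pre-trends requires the data to show that all $T$ placebo effects in a Difference-in-Differences design lie below a threshold. The best attainable power depends on the covariance matrix of the placebo estimates, whose sample version is singular once $T$ exceeds the number $n$ of individuals. We show that, asymptotically, not knowing this matrix costs nothing. We assume independent individuals, two groups of comparable size, errors that are sub-exponential in every direction, and $T\le \exp(n^{c})$ for a small absolute constant $c$. The covariance matrix is unrestricted. We construct a randomized test that has uniform asymptotic level and, under parallel trends, attains the power of the most powerful Gaussian test with known covariance. It yields an equivalence threshold that is optimal at a prescribed quantile up to a factor $1+o(1)$, and a conventional pre-test that attains the exact minimax separation in the maximum norm. Some growth condition is necessary, since adaptation can fail completely when $\log T\ge 2n$. The results are asymptotic, and our tuning constants are not intended for ordinary sample sizes.

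## 1 Introduction

Difference-in-Differences (DiD) estimates are credible only if the parallel trends assumption (PTA) is credible. Insignificant placebo effects are weak evidence for it, because conventional pre-tests may have little power (Roth, 2022). Dette and Schumann (2024) therefore take a large violation as the null hypothesis, and suggest reporting the smallest threshold at which this hypothesis is rejected.

For the largest placebo effect they offer two tests. Their intersection-union (IU) test, in the tradition of Berger and Hsu (1996), loses power quickly as periods are added. Their constrained bootstrap, which builds on Dette et al. (2018), is more powerful in simulations. Its level is established pointwise, for a fixed number of periods and spherical errors, and they leave uniformity and serial correlation open. In one of their designs with twelve placebo effects, its cluster version rejects a true null hypothesis 13% of the time at a nominal level of 5%.

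This raises a basic question. How much evidence for parallel trends can a long panel provide, and can it be extracted without knowing the serial correlation? The natural benchmark is a researcher who has Gaussian estimates, knows their covariance matrix, and uses the most powerful test. With few periods one can try to imitate this researcher by estimating the matrix. With more placebo effects than individuals, the sample covariance matrix assigns zero variance to many directions that are in fact noisy, and the usual justification for plugging it in disappears.

Our main result is that the benchmark is attainable nonetheless. Under a tail condition and with groups of comparable size, one test attains it uniformly over all covariance matrices, with up to $\exp(n^c)$ placebo effects (Theorem 4.1). We need no stationarity, sparsity or eigenvalue condition. The result concerns the power itself, so it also gives thresholds with the optimal constant (Theorem 4.2). Theorem 4.3 exhibits covariance matrices for which the benchmark power tends to one and that of the IU test tends to zero. It also shows that no test can adapt to them if $\log T\ge2n$.

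Our results are related to two literatures. In equivalence testing, Romano (2005) gives the optimal test for a single linear contrast. Mikhaeil and Harshaw (2025) obtain uniformly valid pre-tests and subsequent inference for a fixed number of periods and well-conditioned covariance matrices.

In high-dimensional testing, Chernozhukov, Chetverikov and Kato (2013) calibrate maximum statistics under general dependence. Optimality results that exploit the covariance matrix typically restrict it, for example through decaying dependence (Hall and Jin, 2010), a sparse inverse (Cai, Liu and Xia, 2014), or equicorrelation (Kotekal and Gao, 2021). For the maximum norm, Kim and Ramdas (2020) attain the worst-case rate, and Chhor, Mukherjee and Sen (2022) find the rate for each known diagonal covariance matrix. Abdalla, Paouris and Vershynin (2026) find detection radii up to constants for known covariance, under regularity conditions on the alternatives. We are not aware of an earlier test that attains the exact envelope for every unknown covariance matrix when $T>n$.

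Several ingredients of our construction are borrowed. The upper bound on power is the duality bound of Krafft and Witting (1967). Multiplicative updating of a least favourable distribution is due to Elliott, Müller and Watson (2015). Aradillas Fernández et al. (2025) prove that a variant needs only logarithmically many steps when the null hypothesis consists of finitely many known distributions. Moving support points together with their weights appears in Chizat (2022), and using fresh data at each step appears, for instance, in Balakrishnan, Wainwright and Yu (2017). Our level proof adapts the regret argument of Zinkevich (2003). The new difficulty is to control the level on entire half-spaces, in a geometry that is never learned in full.

Section 2 describes the model, and Section 3 the hypothesis and the benchmark. Section 4 gives the test and the theorems, and Section 5 concludes. All proofs are in the Appendix.

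## 2 Placebo effects in the canonical DiD model

We observe $n$ individuals in $T+1$ pre-treatment periods. There are $n_1$ individuals in the treatment group ($G_i=1$) and $n_0$ in the control group ($G_i=0$), and we condition on group membership. Taking differences with respect to the base period removes the individual effects from the two-way fixed effects model and gives
$$
D_i:=(Y_{i,1}-Y_{i,T+1},\dots,Y_{i,T}-Y_{i,T+1})'=\mu+G_i\beta+\varepsilon_i .
$$
Here $\mu\in\mathbb R^T$ collects the time effects and $\beta\in\mathbb R^T$ the placebo effects. Parallel pre-trends means $\beta=0$. Nothing below uses the ordering of the coordinates, so $D_i$ may also stack several outcomes.

The estimator $\hat\beta$ is the difference between the group means of $D_i$. If the errors are independent across individuals, with covariance matrix $\Sigma_g$ in group $g$, then $\sqrt n\,\hat\beta$ has covariance matrix
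$$
\Sigma=\frac n{n_1}\Sigma_1+\frac n{n_0}\Sigma_0 .
$$

## 3 Equivalence hypotheses and the power envelope

Fix contrasts $c_1,\dots,c_N\in\mathbb R^T$ and write $\|\beta\|=\max_{j\le N}c_j'\beta$. For a threshold $\delta>0$ we test
$$
\mathrm H_0:\ \|\beta\|\ge\delta\qquad\text{vs.}\qquad \mathrm H_1:\ \|\beta\|<\delta. \tag{3.1}
$$
The $N=2T$ signed unit vectors give the maximum hypothesis of Dette and Schumann (2024). Other choices bound the changes between all pairs of periods, or the average placebo effect over all windows. We do not require $\|\cdot\|$ to be a norm.

A test is a function with values in $[0,1]$, interpreted as the probability of rejecting. For $\alpha\in(0,1)$ and $Z\sim \mathrm N(0,\Sigma)$, define the power envelope
$$
\Pi(\delta,\Sigma)=\sup\big\{\mathbb E\varphi(Z):\ \mathbb E\varphi(\theta+Z)\le\alpha\text{ whenever }\|\theta\|\ge\sqrt n\,\delta\big\}.
$$
This is the largest probability with which a level $\alpha$ test can conclude equivalence under parallel trends, if $\hat\beta$ is Gaussian and $\Sigma$ is known. The tests in the supremum need to be valid only for this one $\Sigma$.

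Allowing level $\alpha+o(1)$ changes $\Pi$ by $o(1)$, since a test can be multiplied by a constant. With Gaussian errors, using all the $D_i$ does not help either. The deviations from the group means are ancillary, and the control mean is a linear function of $\hat\beta$ plus an independent term whose mean is an unrestricted nuisance parameter.

## 4 Theory and implementation

### 4.1 Assumptions

Write $\|Y\|_{L^r}=(\mathbb E|Y|^r)^{1/r}$.

**Assumption 4.1.** The $\varepsilon_i$ are independent, centred, identically distributed within each group, and have finite variances. For some $\kappa\ge2$, we have $\min(n_0,n_1)\ge n/\kappa$ and
$$
\|a'\varepsilon_i\|_{L^r}\le\kappa r\,\|a'\varepsilon_i\|_{L^2}\qquad\text{for all }a\in\mathbb R^T,\ r\ge2 .
$$

The moment condition holds for Gaussian errors, and for arbitrary linear transformations of independent standardized innovations with uniformly sub-exponential tails. It allows unit roots, factor structures and heteroskedasticity across periods and groups. The matrices $\Sigma_0$ and $\Sigma_1$ are unrestricted and may be singular.

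### 4.2 Implementing the test

Put
$$
M=\lfloor n^{1/240}\rfloor,\qquad \eta=M^{-61},\qquad B=M^{68},\qquad S=M^{101},\qquad n_*=M^{126}.
$$
The procedure takes $S$ steps of size $\eta$, grouped into $S/B$ consecutive blocks of length $B$.

**Sample splitting.** Set aside $S+1$ disjoint batches, each with $2n_*$ individuals from each group. (If there are too few individuals, use the constant test $\alpha$.) Within a batch, form $n_*$ vectors
$$
W=\sqrt{\frac n{2n_1}}\,(D_{i_1}-D_{i_2})+\sqrt{\frac n{2n_0}}\,(D_{i_3}-D_{i_4})
$$
from disjoint pairs $(i_1,i_2)$ of treated and $(i_3,i_4)$ of control individuals. These vectors have mean zero and covariance matrix $\Sigma$. For $t=0,\dots,S$, let $\hat\Sigma_t$ be the average of $WW'$ in batch $t$.

Let $X$ be $\sqrt n$ times the difference of group means among the remaining individuals. The batches use only a fraction $O(M^{-13})$ of the sample.

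Using batch $0$, define $\hat\sigma_j^2=c_j'\hat\Sigma_0c_j$ and $J=\{j:\sqrt n\,\delta\le4M\hat\sigma_j\}$. For $j\in J$, put
$$
u_j=c_j/\hat\sigma_j,\qquad d_j=\sqrt n\,\delta/\hat\sigma_j\le 4M .
$$

**Learning a least favourable mixture.** A *state* consists of a log-weight $x_j\in\mathbb R$ and a vector $b_j\in\mathbb R^T$ for each $j\in J$. Let $\psi(z)=1/(1+z^M)$, a smooth version of $\mathbf 1\{z<1\}$ on $[0,\infty)$. For a state and a positive semi-definite matrix $V$, define
$$
\begin{aligned}
P_j^V(b)&=\tfrac M2\,(d_j-u_j'Vb)_+^2+\tfrac1{2M^3}\,b'Vb,\\
L^V(y)&=\sum_{j\in J}\exp\big(x_j+b_j'y-\tfrac12b_j'Vb_j-P_j^V(b_j)\big),\\
v^V(\theta)&=\mathbb E\,\psi\big(L^V(\theta+Z_V)\big),\qquad Z_V\sim\mathrm N(0,V).
\end{aligned}
$$
Thus $L^V$ is the likelihood ratio of an unnormalized mixture over the means $Vb_j$ against the mean zero. The function $v^V$ is the rejection probability of the associated test. The penalty $P_j^V$ keeps $Vb_j$ near the $j$-th half-space of the null hypothesis. Further, let
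$$
\begin{aligned}
\ell_j^V&=\log v^V(Vb_j)-P_j^V(b_j)-\log\alpha,\\
g_j^V&=(\nabla\log v^V)(Vb_j)+M(d_j-u_j'Vb_j)_+\,u_j-M^{-3}b_j .
\end{aligned}
$$

Start at $x_j^1=-2M$ and $b_j^1=0$. A hat denotes evaluation at the $t$-th state with $V=\hat\Sigma_t$. For $t=1,\dots,S$, update
$$
x_j^{t+1}=\max\{-2M,\ x_j^t+\eta\hat\ell_j^t\},\qquad b_j^{t+1}=b_j^t+\eta\hat g_j^t. \tag{4.1}
$$
A weight rises when the test rejects too often at its support point. Each support point moves towards values at which the test rejects more often.

**The decision.** We say that $X$ *passes the screen* if
$$
|c_j'X|\le M\hat\sigma_j\quad(j\le N),\qquad |b_j^{t\,\prime}X|\le M\,(b_j^{t\,\prime}\hat\Sigma_tb_j^t)^{1/2}\quad(j\in J,\ t\le S).
$$
We reject $\mathrm H_0$ with probability
$$
\varphi_\delta=\mathbf 1\{X\text{ passes the screen}\}\cdot\frac BS\sum_{\text{blocks }I}\ \prod_{t\in I}\psi\big(\hat L_t(X)\big)^{1/B}. \tag{4.2}
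$$

**Theorem 4.1.** *Let Assumption 4.1 hold and let $\log N\le M$. There is a constant $C$, depending only on $\alpha$ and $\kappa$, such that for every $\delta>0$ the test (4.2) has the following properties.*

1. *If $\|\beta\|\ge\delta$, then $\mathbb E\varphi_\delta\le\alpha+C/M$.*
2. *If $\beta=0$, then $\mathbb E\varphi_\delta\ge\Pi(\delta,\Sigma)-C/M$.*

**Remark 4.1.**

(a) One step of (4.1) depends on the covariance matrix only through the inner products of at most $2N$ vectors. A fresh batch estimates all of them accurately, however large $T$ is. It therefore suffices to show that a number of steps polynomial in $M$ is enough. We do not show that the recursion converges. Instead, a regret bound controls the level in every block, and a decreasing potential shows that most blocks have nearly optimal power.

(b) Any prespecified $\beta_0$ with $\|\beta_0\|<\delta$ can take the place of $0$. Subtract $G_i\beta_0$ from $D_i$ and replace $c_j$ by $\delta c_j/(\delta-c_j'\beta_0)$. We do not claim optimality at several alternatives simultaneously.

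(c) The exponent $1/240$ results from crude bounds. For large $n$ it allows $N$ to be any fixed power of $n$, and much larger. The theorem does not give a useful error bound at ordinary sample sizes.

### 4.3 The smallest equivalence threshold

Fix $\gamma\in(\alpha,1)$ and let
$$
\delta_\gamma(\Sigma)=\inf\{\delta>0:\Pi(\delta,\Sigma)\ge\gamma\}.
$$
Suppose that a reported threshold $\mathcal U$ satisfies $\mathbb P(\mathcal U\le\|\beta\|)\le\alpha$ for all $\beta$ in the Gaussian model with known $\Sigma$. Then $\mathbf 1\{\mathcal U\le\delta\}$ is a level $\alpha$ test of (3.1). Hence the $\gamma$-quantile of $\mathcal U$ under parallel trends is at least $\delta_\gamma(\Sigma)$.

To attain this bound, put $\hat\sigma=\max_j\hat\sigma_j$. Run (4.1), with the same batches, for each $\delta$ in the grid
$$
\{i\hat\sigma/(M\sqrt n):\ i=1,\dots,5M^2\}.
$$
Let $\hat\delta$ be the smallest grid point at which $S^{-1}\sum_t\hat v_t(0)\ge\gamma-M^{-1/2}$. The largest grid point always qualifies, because there $J$ is empty and $\hat v_t=1$.

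Report $\hat{\mathcal U}=\hat\delta$ if $\varphi_{\hat\delta}$ rejects, and $\hat{\mathcal U}=(\|X\|+M\hat\sigma)/\sqrt n$ otherwise. If $\hat\sigma=0$ or the batches cannot be formed, do not reject and report $\infty$.

**Theorem 4.2.** *Let Assumption 4.1 hold, let $\log N\le M$, and suppose that $\max_jc_j'\Sigma c_j>0$. With $C$ depending only on $\alpha$, $\gamma$ and $\kappa$, put $\bar\delta=(1+C/M)\,\delta_\gamma(\Sigma)$.*

1. *For every $\beta$, $\mathbb P(\hat{\mathcal U}\le\|\beta\|)\le\alpha+C/M$.*
2. *If $\beta=0$, then $\mathbb P(\hat{\mathcal U}\le\bar\delta)\ge\gamma-CM^{-1/2}$.*
3. *As a test of $\beta=0$, the test $1-\varphi_{\hat\delta}$ has level at most $1-\gamma+CM^{-1/2}$. Its power is at least $1-\alpha-C/M$ whenever $\|\beta\|\ge\bar\delta$.*

By definition, $\delta_\gamma(\Sigma)$ is the minimax separation for testing $\beta=0$ with level $1-\gamma$ and power $1-\alpha$ when the data are Gaussian and $\Sigma$ is known. Part 3 therefore gives a two-sample test in the maximum norm that adapts to every covariance matrix with the sharp constant.

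### 4.4 The gain from adaptation and its limits

The next result concerns the maximum hypothesis with $n_0=n_1=n/2$, Gaussian errors, $\Sigma_0=\Sigma_1=\Sigma/4$, and tests based on $D_1,\dots,D_n$.

**Theorem 4.3.** *Let $T\to\infty$ and $\sqrt n\,\delta=(\log T)^{1/3}$. There are non-empty sets $\mathcal S_T$ of covariance matrices with the following properties.*

1. *$\Pi(\delta,\Sigma)\to1$ uniformly over $\mathcal S_T$.*
2. *The power at $\beta=0$ of the IU test of Dette and Schumann, computed with the true variances, tends to $0$ uniformly over $\mathcal S_T$.*
3. *If $\log T\ge2n$, then every test that has level $\alpha$ for all $\Sigma\in\mathcal S_T$ has power at most $\alpha+o(1)$ at $\beta=0$ for some $\Sigma\in\mathcal S_T$.*

On these sets, the power of (4.2) tends to one if $\log(2T)\le M$. If $\log T\ge2n$, no test does uniformly better, in the limit, than ignoring the data.

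## 5 Conclusion

Under Assumption 4.1 and with up to $\exp(n^c)$ placebo effects, unknown serial correlation causes no asymptotic loss of power for establishing equivalence under parallel trends. The same holds for a prescribed quantile of the reported threshold. The largest exponent $c$ for which this is true lies between $1/240$ and $1$. Determining it, and finding a version of the test suited to samples of ordinary size, remain open problems.

## References

Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Aradillas Fernández, A., Blanchet, J., Montiel Olea, J. L., Qiu, C., Stoye, J. and Tan, L. (2025). Approximate least-favorable distributions and nearly optimal tests via stochastic mirror descent. arXiv:2511.16925.

Balakrishnan, S., Wainwright, M. J. and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics* 45.

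Berger, R. L. and Hsu, J. C. (1996). Bioequivalence trials, intersection-union tests and equivalence confidence sets. *Statistical Science* 11.

Cai, T. T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. *Journal of the Royal Statistical Society B* 76.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics* 41.

Chhor, J., Mukherjee, R. and Sen, S. (2022). Sparse signal detection in heteroscedastic Gaussian sequence models: Sharp minimax rates. arXiv:2211.08580.

Chizat, L. (2022). Sparse optimization on measures with over-parameterized gradient descent. *Mathematical Programming* 194.

Dette, H., Möllenhoff, K., Volgushev, S. and Bretz, F. (2018). Equivalence of regression curves. *Journal of the American Statistical Association* 113.

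Dette, H. and Schumann, M. (2024). Testing for equivalence of pre-trends in Difference-in-Differences estimation. *Journal of Business & Economic Statistics* 42.

Elliott, G., Müller, U. K. and Watson, M. W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica* 83.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Annals of Statistics* 38.

Kim, I. and Ramdas, A. (2020). Dimension-agnostic inference using cross U-statistics. arXiv:2011.05068.

Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

Krafft, O. and Witting, H. (1967). Optimale Tests und ungünstigste Verteilungen. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 7.

Mikhaeil, J. M. and Harshaw, C. (2025). Valid inference when testing violations of parallel trends for Difference-in-Differences. arXiv:2510.26470.

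Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.

Romano, J. P. (2005). Optimal testing of equivalence hypotheses. *Annals of Statistics* 33.

Roth, J. (2022). Pretest with caution: Event-study estimates after testing for parallel trends. *American Economic Review: Insights* 4.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of ICML*.

## Appendix: Mathematical proofs

### A.1 Preliminaries

Constants $C,c>0$ depend only on $\alpha$ and $\kappa$, and in Section A.4 also on $\gamma$. We may assume that $M$ exceeds any such constant, since the theorems are otherwise trivial.

Write $\theta=\sqrt n\beta$, $\langle a,b\rangle=a'\Sigma b$, $|a|=\langle a,a\rangle^{1/2}$ and $m_j=e^{x_j}$. Quantities without a hat or a superscript $V$ are evaluated at $V=\Sigma$. The Gaussian change of measure
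$$
\mathbb E\big[F(Z)e^{b'Z-|b|^2/2}\big]=\mathbb EF(\Sigma b+Z) \tag{A.1}
$$
holds also for singular $\Sigma$.

We use three standard results. Let $Y_1,\dots,Y_k$ be independent and centred.

- *Marcinkiewicz–Zygmund:* $\|\sum_iY_i\|_{L^r}\le C\sqrt{rk}\,\max_i\|Y_i\|_{L^r}$ for $r\ge2$.
- *Bernstein:* if $\|Y_i\|_{L^r}\le rs$ for all $r\ge2$, then $\mathbb P(|\sum_iY_i|>y)\le2\exp(-c\min\{y^2/(ks^2),y/s\})$.
- *Prékopa (1973):* integrating a log-concave function over some of its variables gives a log-concave function.

As in Chernozhukov, Chetverikov and Kato (2013), we work with the smooth maximum $\Lambda(z)=\log\sum_ke^{z_k}$. Call a bounded positive function $F$ *tame* if, for $r=1,2,3$, the absolute values of all $r$-th order partial derivatives of $\log F$ sum to at most $CM^r$. The corresponding sum for $F$ itself is then at most $CM^rF$. Translates and geometric means of tame functions are tame with the same constant.

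**Lemma A.1.** *The functions $f(z)=\psi(\sum_ke^{z_k})$ and $f_k=-\partial_kf$ are tame, and $\sum_kf_k\le Mf$. If $F$ is tame, and the means and covariances of two Gaussian vectors $\xi,\tilde\xi$ differ entrywise by at most $\omega_1$ and $\omega_2$ respectively, then*
$$
|\log\mathbb EF(\xi)-\log\mathbb EF(\tilde\xi)|\le C(M\omega_1+M^2\omega_2).
$$

*Proof.* The derivative sums of $\Lambda$ of orders one, two and three are at most $1$, $2$ and $6$. Tameness follows from the chain rule, since
$$
\log f=-\log(1+e^{M\Lambda}),\qquad \log f_k=\log M+M\Lambda-2\log(1+e^{M\Lambda})+z_k-\Lambda .
$$
Also $\sum_kf_k=Mf(1-f)$.

For the last claim, interpolate the mean and the covariance linearly, with increments $\Delta\mu$ and $\Delta\Gamma$. The derivative of $\mathbb EF$ along the path is $\mathbb E[\sum_k\Delta\mu_k\partial_kF+\frac12\sum_{k,l}\Delta\Gamma_{kl}\partial_{kl}F]$. Its absolute value is at most $C(M\omega_1+M^2\omega_2)\mathbb EF$. ∎

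Let $\mathcal E$ be the event that
$$
|a'(\hat\Sigma_t-\Sigma)\tilde a|\le M\eta\,|a|\,|\tilde a| \tag{A.2}
$$
holds for $t=0$ and all $a=\tilde a=c_j$, and for $1\le t\le S$ and all $a,\tilde a\in\{b_j^t,u_j:j\in J\}$. On $\mathcal E$ we have $\frac12\le|u_j|\le2$.

**Lemma A.2.** $\mathbb P(\mathcal E^c)\le CM^{101}e^{-M}$.

*Proof.* The vectors in (A.2) are determined by earlier batches, so we may treat them as fixed. Assumption 4.1 gives $\|a'W\|_{L^r}\le Cr|a|$, and hence $\|a'WW'\tilde a\|_{L^r}\le Cr^2|a||\tilde a|$. Take $r=3M$. The left side of (A.2) has $L^r$ norm at most
$$
Cr^{5/2}n_*^{-1/2}|a||\tilde a|\le e^{-1}M^{-60}|a||\tilde a|.
$$
By Markov's inequality, each inequality in (A.2) fails with probability at most $e^{-3M}$. There are at most $4(S+1)e^{2M}$ of them. ∎

### A.2 Properties of the recursion

In this subsection we work on $\mathcal E$ and assume $J\neq\emptyset$. Call a state *admissible* if
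$$
x_j\ge-2M\ \text{ and }\ |b_j|\le5M^3\ \text{ for all }j,\qquad\sum_jm_j\le2/\alpha .
$$
Write $a_k=x_k-|b_k|^2/2-P_k(b_k)$, so that $\psi(L(y))=f\big((a_k+b_k'y)_k\big)$.

**Lemma A.3.** *At an admissible state the following hold.*

*(a) The function $\log v$ is concave on $\mathbb R^T$, and $\log v(0)\ge-CM$.*

*(b) We have*
$$
g_j=-\sum_kq_{jk}b_k+p_ju_j-M^{-3}b_j
$$
*with $q_{jk}\ge0$, $\sum_kq_{jk}\le M$ and $p_j=M(d_j-\langle u_j,b_j\rangle)_+\le CM^4$. Moreover, $|g_j|\le CM^4$, $|\ell_j|\le CM^7$ and $e^{\ell_j}\le1/\alpha$.*

*(c) Pass to a second state and a matrix $V$. Suppose that each $b_j$ changes by at most $CM^4\eta$ in $|\cdot|$. Suppose also that each $x_j$, and each inner product among the $b_j$ and $u_j$ (now computed with $V$), changes by at most $CM^7\eta$. Then:*

- *$a_k$ changes by at most $CM^{11}\eta$;*
- *$\ell_j$ and $\log v(0)$ change by at most $CM^{12}\eta$;*
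- *the coefficient vector $((q_{jk})_k,p_j)$ changes by at most $CM^{13}\eta$ in the $\ell^1$ norm;*
- *$g_j$ changes by at most $CM^{16}\eta$ in $|\cdot|$.*

*Proof.* (a) Since $\log L$ is convex, $\psi\circ L$ is log-concave, and Prékopa's theorem applies. By (A.1), $\mathbb EL(Z)\le2/\alpha$. Markov's inequality gives $v(0)\ge\frac12\psi(4/\alpha)$.

(b) Let $\xi=(a_k+\langle b_k,b_j\rangle+b_k'Z)_k$. Then $v(\Sigma b_j)=\mathbb Ef(\xi)$, and differentiation gives the representation of $g_j$ with
$$
q_{jk}=\mathbb Ef_k(\xi)/\mathbb Ef(\xi).
$$
The bounds on $q_{jk}$, $p_j$ and $g_j$ follow. Since $\sum_k f_k\le Mf$,
$$
0\ge\log v(\Sigma b_j)\ge\log v(0)-M\max_k|\langle b_k,b_j\rangle|\ge-CM^7 .
$$
Together with $0\le P_j(b_j)\le CM^7$, this gives the bounds on $\ell_j$.

(c) On the relevant range, $P_k(b_k)$ is $CM^4$-Lipschitz and $p_j$ is $M$-Lipschitz in the inner products. Thus $a_k$ and the mean of $\xi$ change by at most $CM^{11}\eta$, while the covariances of $\xi$ change by at most $CM^7\eta$. By Lemma A.1, $\log\mathbb Ef(\xi)$ and $\log\mathbb Ef_k(\xi)$ change by at most $CM^{12}\eta$, and so does $\log v(0)$. Each $q_{jk}$ is therefore multiplied by $1+O(M^{12}\eta)$. The remaining claims follow from (b). ∎

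By (A.2), part (c) applies when an admissible $t$-th state is kept fixed and $\Sigma$ is replaced by $\hat\Sigma_t$.

**Lemma A.4.** *The states $1,\dots,S+1$ are admissible. Moreover, $A_t=\sum_jm_j^t(|\ell_j^t|+|g_j^t|)$ satisfies*
$$
\frac1S\sum_{t=1}^SA_t\le CM^{-13},\qquad \mathbb E|L_{t+1}(Z)-L_t(Z)|\le CM^4\eta\,(A_t+M^{16}\eta). \tag{A.3}
$$

*Proof.* Let $h(z)=\int_z^\infty\psi(y)\,dy$, so that $0\le h\le1+1/(M-1)$. Define the potential
$$
\mathcal F=\alpha\sum_jm_j+\mathbb Eh(L(Z)).
$$
The first state is admissible and $\mathcal F_1\le3/2$, since $\sum_jm_j^1\le e^{-M}$. Suppose that states $1,\dots,t$ are admissible. We drop the index $t$ and write $\Delta$ for the increment from $t$ to $t+1$.

*The support points stay bounded.* With $v$ held fixed, the function $b\mapsto\log v(\Sigma b)-P_j(b)$ is concave and has gradient $\Sigma g_j$ at $b_j$. Comparing its values at $b_j$ and at $0$ gives
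$$
\langle g_j,b_j\rangle\le-P_j(b_j)-\log v(0)+P_j(0)\le-\frac{|b_j|^2}{2M^3}+CM+8M^3 .
$$
Using $|\hat g_j-g_j|\le CM^{16}\eta$ and $|\hat g_j|\le CM^4$, we obtain
$$
|b_j+\eta\hat g_j|^2\le(1-\eta M^{-3})|b_j|^2+25\eta M^3\le25M^6 .
$$

*The potential decreases up to a small error.* Join the states $t$ and $t+1$ by a line segment. By $h'=-\psi$ and (A.1), the derivative of $\mathcal F$ along the segment is
$$
-\alpha\sum_jm_j\big[(e^{\ell_j}-1)\Delta x_j+e^{\ell_j}\langle g_j,\Delta b_j\rangle\big], \tag{A.4}
$$
with $m_j,\ell_j,g_j$ evaluated at the current point. We have $|\Delta x_j|\le CM^7\eta$ and $|\Delta b_j|\le CM^4\eta$, so Lemma A.3(c) applies along the segment. Evaluating $m_j,\ell_j,g_j$ at its initial point therefore changes (A.4) by at most $CM^{20}\eta^2$. The same bound covers replacing $\Delta b_j$ by $\eta g_j$, and $\Delta x_j$ by $\max\{-2M-x_j,\eta\ell_j\}$.

This last quantity is zero or has the sign of $\ell_j$. It equals $\eta\ell_j$ if $x_j\ge1-2M$. Consequently,
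$$
\mathcal F_{t+1}\le\mathcal F_t-\alpha\eta R_t+CM^{20}\eta^2,\qquad
R_t=\sum_{j:\,x_j\ge1-2M}m_j\big[(e^{\ell_j}-1)\ell_j+e^{\ell_j}|g_j|^2\big]\ge0 .
$$
Since $SM^{20}\eta^2=1/M$, we get $\mathcal F_{t+1}\le2$ and hence $\sum_jm_j^{t+1}\le2/\alpha$. This completes the induction. Summing over $t$ also gives
$$
\frac1S\sum_tR_t\le \frac C{S\eta}=CM^{-40}.
$$

*Proof of (A.3).* By treating $|\ell|\le1$ and $|\ell|>1$ separately, one checks that
$$
\min\{1,|\ell|+y\}^2\le C\big[(e^\ell-1)\ell+e^\ell y^2\big]\qquad(\ell\in\mathbb R,\ y\ge0).
$$
The indices omitted from $R_t$ have total weight at most $e^{1-M}$. Since $|\ell_j|+|g_j|\le CM^7$, the Cauchy–Schwarz inequality gives $A_t\le CM^7(R_t^{1/2}+e^{-M})$. Averaging over $t$ proves the first bound.

For the second, differentiate $L(Z)$ along the segment. Its $j$-th term is multiplied by
$$
\Delta x_j+\Delta b_j'(Z-\Sigma b_j)+\langle p_ju_j-M^{-3}b_j,\Delta b_j\rangle .
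$$
By (A.1), the expected absolute value of the derivative is at most $C\sum_jm_j(|\Delta x_j|+M^4|\Delta b_j|)$. Now use (4.1) and Lemma A.3(c). ∎

### A.3 Proof of Theorem 4.1

By Lemma A.2, it suffices to prove both claims conditionally on the batches, on the event $\mathcal E$. All probabilities and expectations in this subsection are conditional in this sense.

We have $X=\theta+\sum_ie_i$, with at most $n$ independent centred terms satisfying $\|a'e_i\|_{L^r}\le Cr|a|/\sqrt n$. The covariance matrix of $X$ lies between $\Sigma$ and $(1+CM^{-13})\Sigma$ in the positive semi-definite order.

**Step 1: the screen.** Let $\mathcal A$ consist of all $c_j$ and all $b_j^t$ with $t\le S$. On $\mathcal E$, the screening bound for $a\in\mathcal A$ lies between $M|a|/2$ and $2M|a|$. If $\theta=0$, Bernstein's inequality shows that $X$ fails the screen with probability at most
$$
2N(S+1)e^{-cM^2}\le1/M.
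$$

If $|a'\theta|>3M|a|$ for some $a\in\mathcal A$, then $X$ passes with probability at most $2/M^2$ by Chebyshev's inequality. This probability is zero when $|a|=0$. In proving part 1, we may therefore assume
$$
|a'\theta|\le3M|a|\qquad\text{for all }a\in\mathcal A. \tag{A.5}
$$

Under $\mathrm H_0$, fix $j$ with $c_j'\theta\ge\sqrt n\,\delta$. By (A.5), $\sqrt n\,\delta\le3M|c_j|\le4M\hat\sigma_j$. Thus $j\in J$ and $u_j'\theta\ge d_j$.

If $J$ is empty, this shows that (A.5) cannot hold under $\mathrm H_0$. As $\varphi_\delta$ is then the indicator of passing the screen, both claims follow. From now on, let $J\ne\emptyset$.

**Step 2: Gaussian approximation.** For a block $I$, put $\phi_I(y)=\prod_{t\in I}\psi(L_t(y))^{1/B}$, and define $\hat\phi_I$ in the same way from $\hat L_t$. We claim that, for every $\theta$,
$$
|\mathbb E\hat\phi_I(X)-\mathbb E\phi_I(\theta+Z)|\le C/M. \tag{A.6}
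$$

Lemma A.3(c) and the tameness of $f$ give $|\hat\phi_I-\phi_I|\le CM^{12}\eta$ everywhere. Next, $\phi_I(y)$ is a tame function, bounded by one, of at most $NB\le e^{2M}$ variables $b_k^{t\,\prime}y$. The moment bound with $r=3M$ gives
$$
\mathbb E\max_{k\in J,\,t\in I}|b_k^{t\,\prime}e_i|^3\le CM^{12}n^{-3/2}.
$$
The same bound holds for a centred Gaussian vector with the covariance matrix of $e_i$.

Replace the $e_i$ one at a time by such Gaussian vectors and expand to third order. The terms of order at most two have equal expectations, so the total error is at most $CM^{15}n^{-1/2}$. Finally, replacing the covariance matrix of $X$ by $\Sigma$ changes the covariances of the variables $b_k^{t\,\prime}X$ by at most $CM^{-7}$. By Lemma A.1 this costs at most $CM^{-5}$, which proves (A.6).

**Step 3: the level.** Take $j$ from Step 1, and write $b=b_j^t$, $g=g_j^t$ and $p=p_j^t$. Concavity of $\log v_t$ on all of $\mathbb R^T$ gives
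$$
\begin{aligned}
\log v_t(\theta)&\le\log v_t(\Sigma b)+(\nabla\log v_t)(\Sigma b)'(\theta-\Sigma b)\\
&=\log\alpha+\ell_j^t+g'(\theta-\Sigma b)+\Big[P_j(b)-p\big(u_j'\theta-\langle u_j,b\rangle\big)+M^{-3}\big(b'\theta-|b|^2\big)\Big].
\end{aligned}
$$
Because $u_j'\theta\ge d_j$, we have $p(u_j'\theta-\langle u_j,b\rangle)\ge M(d_j-\langle u_j,b\rangle)_+^2$. By (A.5), the bracket is therefore at most
$$
M^{-3}\big(3M|b|-|b|^2/2\big)\le5/M.
$$

The difference $\hat g_j^t-g$ is a combination of $u_j$ and the $b_k^t$ whose coefficients have $\ell^1$ norm at most $CM^{13}\eta$. By (A.5), each of these vectors $a$ satisfies $|a'(\theta-\Sigma b)|\le CM^6$. Since also $|\hat\ell_j^t-\ell_j^t|\le CM^{12}\eta$,
$$
\log v_t(\theta)\le\log\alpha+\hat\ell_j^t+\hat g_j^{t\,\prime}(\theta-\Sigma b_j^t)+C/M .
$$

Now put $H_t=x_j^t+b_j^{t\,\prime}\theta-|b_j^t|^2/2$. The recursion (4.1) implies
$$
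H_{t+1}-H_t\ge\eta\big[\hat\ell_j^t+\hat g_j^{t\,\prime}(\theta-\Sigma b_j^t)\big]-\tfrac12\eta^2|\hat g_j^t|^2 .
$$
Admissibility and (A.5) give $|H_t|\le CM^6$ for $t\le S$. The bound extends to $t=S+1$, because $|\hat g_j^{S\,\prime}\theta|\le CM^5$ by Lemma A.3. Summing over any block $I$, and using $B\eta=M^7$, we obtain
$$
\frac1B\sum_{t\in I}\log v_t(\theta)\le\log\alpha+\frac{CM^6}{B\eta}+CM^8\eta+\frac CM\le\log\alpha+\frac CM .
$$
By Hölder's inequality,
$$
\mathbb E\phi_I(\theta+Z)\le\prod_{t\in I}v_t(\theta)^{1/B}\le\alpha e^{C/M}.
$$
Together with (A.6), this proves part 1. The argument does not require $\theta$ to lie in the range of $\Sigma$.

**Step 4: the power.** Put $\bar v=S^{-1}\sum_tv_t(0)$. We show that
$$
\Pi(\delta,\Sigma)\le\bar v+C/M,\qquad\text{and}\qquad\mathbb E\varphi_\delta\ge\bar v-C/M\ \text{ if }\beta=0. \tag{A.7}
$$

Let $\varphi$ be any test in the definition of $\Pi$. Fix $t$ and drop it from the notation. For $j\in J$, let $z_j=(d_j-\langle u_j,b_j\rangle)_+$. The mean $\Sigma(b_j+z_ju_j/|u_j|^2)$ satisfies the null hypothesis. The Gaussian law with this mean is within total variation distance $z_j/(\sqrt{2\pi}\,|u_j|)\le z_j$ of $\mathrm N(\Sigma b_j,\Sigma)$. Therefore
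$$
\mathbb E\varphi(\Sigma b_j+Z)\le\alpha+z_j\le\alpha e^{z_j/\alpha}\le\alpha\exp\Big(P_j(b_j)+\frac1{2M\alpha^2}\Big).
$$
By (A.1), it follows that $\mathbb E[\varphi(Z)L(Z)]\le\alpha\sum_jm_j+C/M$.

For $z\ge0$ we have $(1-z)_+\le(1-z)\psi(z)+1/M$. Indeed, $(1-z)z^M\le1/M$ on $[0,1]$, and $z^M\ge M(z-1)$ for $z\ge1$. Also, (A.1) gives $\mathbb E[L(Z)\psi(L(Z))]=\alpha\sum_jm_je^{\ell_j}$. Combining these facts,
$$
\begin{aligned}
\mathbb E\varphi(Z)&\le\mathbb E(1-L(Z))_++\mathbb E[\varphi(Z)L(Z)]\\
&\le v_t(0)+\alpha\sum_jm_j(1-e^{\ell_j})+C/M\ \le\ v_t(0)+A_t+C/M .
\end{aligned}
$$
Averaging over $t$ and using (A.3) proves the first inequality in (A.7).

A geometric mean is at least the minimum of its terms, and $\psi$ is $M$-Lipschitz. Hence
$$
\phi_I\ge\frac1B\sum_{t\in I}\psi(L_t)-M\sum_{t\in I}|L_{t+1}-L_t| .
$$
Take expectations and average over the blocks. By (A.3),
$$
\frac BS\sum_I\mathbb E\phi_I(Z)\ge\bar v-CM^5B\eta\,(M^{-13}+M^{16}\eta)\ge\bar v-C/M .
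$$
Step 1 and (A.6) now give the second inequality in (A.7), and part 2 follows. ∎

### A.4 Proof of Theorem 4.2

The grid depends only on batch $0$. By the proof of Lemma A.2, the event $\mathcal E$ therefore holds at all grid points with probability at least $1-1/M$. Condition on the batches, on this event. Then $\hat\delta$ is fixed, and the conditional bounds of Section A.3 apply to $\varphi_{\hat\delta}$.

For part 1, the event $\hat{\mathcal U}\le\|\beta\|$ can occur in two ways. Either $\varphi_{\hat\delta}$ rejects a true null hypothesis, which has probability at most $\alpha+C/M$, or $\|X\|+M\hat\sigma\le\|\theta\|$. The latter has probability at most $C/M^2$, by Chebyshev's inequality for a contrast that attains $\|\theta\|$.

By Lemma A.3(c), $|S^{-1}\sum_t\hat v_t(0)-\bar v|\le C/M$ at every grid point. If $J$ is empty, both quantities equal one and (A.7) holds by Step 1. The second inequality in (A.7) thus gives
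$$
\mathbb E\varphi_{\hat\delta}\ge\gamma-CM^{-1/2}\qquad\text{if }\beta=0. \tag{A.8}
$$
The envelope is non-decreasing in $\delta$. By the first inequality in (A.7), every grid point above $\delta_\gamma(\Sigma)$ qualifies in the definition of $\hat\delta$. Whether or not such a grid point exists, it follows that
$$
\hat\delta\le\delta_\gamma(\Sigma)+\hat\sigma/(M\sqrt n).
$$

Let $\sigma=|c_j|=\max_k|c_k|$, and let $\Phi$ be the standard normal distribution function. The Neyman–Pearson lemma for the single null point $\sqrt n\,\delta\,\Sigma c_j/\sigma^2$ gives $\Pi(\delta,\Sigma)\le\Phi(\Phi^{-1}(\alpha)+\sqrt n\,\delta/\sigma)$. Consequently,
$$
\sqrt n\,\delta_\gamma(\Sigma)\ge\sigma\big(\Phi^{-1}(\gamma)-\Phi^{-1}(\alpha)\big).
$$
Since $\hat\sigma\le2\sigma$, we conclude that $\hat\delta\le\bar\delta$. Parts 2 and 3 follow from this inequality, (A.8), and the conditional level bound. ∎

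### A.5 Proof of Theorem 4.3

Let $K=\lceil\log T\rceil$. Consider errors $\varepsilon_i=A\zeta_i$, where $A$ is a $T\times K$ matrix and $\zeta,\zeta_1,\dots,\zeta_n$ are independent $\mathrm N(0,I_K)$ vectors. Then $\Sigma=4AA'$.

Draw the entries of $A$ independently from $\mathrm N(0,1/K)$. Almost surely, $A$ has rank $K$. Since $\mathbb P(\chi_K^2>9K)\le e^{-2K}$, all rows have Euclidean norm at most $3$ with probability tending to one.

Given $\zeta$ with $\|\zeta\|_2^2\ge K/2$, the $T$ coordinates of $2A\zeta$ are independent centred normal variables with variance at least $2$. Hence
$$
\epsilon_T^2:=\mathbb P\big(\|2A\zeta\|_\infty\le\sqrt{\log T}\big)\to0 .
$$
Let $\mathcal S_T$ consist of the matrices $4AA'$ for which $A$ has rank $K$, has row norms at most $3$, and satisfies $\mathbb P(\|2A\zeta\|_\infty\le\sqrt{\log T}\mid A)\le\epsilon_T$. By Markov's inequality, the random matrix $4AA'$ belongs to $\mathcal S_T$ with probability tending to one.

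*Part 1.* Reject if $\theta+Z=2Ay$ for some $y$ with $\|y\|_2^2\le K+K^{3/5}$. At $\theta=0$ this test rejects with probability tending to one. It never rejects if $\theta$ lies outside the range of $A$.

If $\theta=2Aw$ satisfies the null hypothesis, then $\|w\|_2\ge(\log T)^{1/3}/6$. In that case $\|y\|_2^2$ has mean $K+\|w\|_2^2$ and variance $2K+4\|w\|_2^2$, with $\|w\|_2^2\ge cK^{2/3}$. By Chebyshev's inequality, the rejection probability tends to zero uniformly.

*Part 2.* The IU test rejects only if each $|\hat\beta_l|$ is below the $\alpha$-quantile of $|\mathrm N(\delta,\Sigma_{ll}/n)|$. As $\Sigma_{ll}\le36$, rejection implies
$$
\sqrt n\|\hat\beta\|_\infty\le(\log T)^{1/3}+C\le\sqrt{\log T}
$$
for large $T$. At $\beta=0$, this event has probability at most $\epsilon_T$.

*Part 3.* Let $\mu=0$ and let $A$ be random as above. Compare $\beta=0$ with $\beta$ equal to $\delta$ times a uniformly chosen unit vector. Reveal $Q=(\zeta_1,\dots,\zeta_n)$, and put $G=(G_1,\dots,G_n)'$.

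Given $Q$ and $\beta$, the $T$ rows of $(D_1,\dots,D_n)$ are independent, and row $l$ has law $\mathrm N(\beta_lG,Q'Q/K)$. Given $Q$, the chi-square divergence of the mixture from the law under $\beta=0$ is therefore $(e^{R}-1)/T$, where
$$
R=K\delta^2\,G'(Q'Q)^{-1}G\ \overset d=\ \frac{n\delta^2}2\cdot\frac K{\chi^2_{K-n+1}} .
$$
Since $K\ge2n$, we have $R=O_{\mathbb P}((\log T)^{2/3})$. The divergence tends to zero in probability, so the total variation distance between the two unconditional laws tends to zero.

A test of level $\alpha$ on $\mathcal S_T$ rejects under the mixture with probability at most $\alpha+o(1)$. Its power at $\beta=0$, averaged over $A$, is then also at most $\alpha+o(1)$. Hence the same bound holds for some $\Sigma\in\mathcal S_T$. ∎
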